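\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\OPTfree}{\operatorname{OPT}_{\mathrm{free}}}
\newcommand{\OPTcard}{\operatorname{OPT}_{\mathrm{card}}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\ee}{\mathrm{e}}

\title{Dasgupta's Objective: Neighborhood Growth and Matching Bounds on the Price of the Cardinality Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The price of the cardinality constraint is the ratio between the shifted
Dasgupta optimum of a weighted graph and the cost of the cheapest
ultrametric dominating its unit-length metric.  Sun bounded this gap by
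the sum of a hereditary fragmentation profile.  We strengthen that theorem
and prove matching lower bounds.  If the support graph $G$ has no $K_t$
minor, any tail of the profile can be replaced by $O(\log t)$ times a
weight-independent parameter, which averages the neighborhood sizes of a
connected set over dyadic radii.  The untruncated parameter $\Psi(G)$ is
also a lower bound: the largest gap over all weightings of $G$ lies between
$\Omega(\Psi(G))$ and $O(\Psi(G)\log t)$.  This determines the worst-case
price, up to a constant, for each individual graph in a proper minor-closed
class.  The factor $\log t$ is optimal.  For a given weighting of an
arbitrary graph, a ratio of flat cut values determines the gap within a
factor $\ee$.  Consequently, the worst gap is
$\Theta(n/(\log n\log\log n))$ on weighted bounded-degree trees and planar
graphs, $\Theta(\sqrt n/\log n)$ on weighted square grids, and
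$\Theta(\sqrt{n/\log n})$ on unweighted bounded-degree planar graphs.
\end{abstract}

\begin{IEEEkeywords}
hierarchical clustering, Dasgupta cost, dominating ultrametric,
fragmentation, neighborhood growth, excluded minor
\end{IEEEkeywords}

\section{Introduction}
\label{sec:introduction}

In Dasgupta's model of hierarchical clustering, separating two similar
items costs their similarity times the size of the cluster being
split~\cite{Dasgupta2016}.  Cluster sizes, reduced by one, form an
ultrametric~\cite{RoyPokutta2017}.  Sun~\cite{Sun2026} showed that an
optimal such ultrametric can be taken to dominate the unit-length metric
$d_G$ of the support graph, and compared its cost $\OPTcard$ with the cost
$\OPTfree$ of the best unrestricted dominating ultrametric.  Write
\begin{equation*}
\gap(G,w):=\frac{\OPTcard(G,w)}{\OPTfree(G,w)},
\end{equation*}
and let $\gap^*(G)$ be its supremum over positive weights $w$.  Which
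features of the input determine these two quantities?

The principal theorem of~\cite{Sun2026} states that
\begin{equation}
\gap(G,w)\le\sum_{j=0}^{J}\kappa_j .
\label{eq:sun}
\end{equation}
Here $\kappa_j$ measures the cost of a connected balanced cut in the worst
connected set of size about $m_j$, and the sizes $m_j$ decrease
geometrically from $m_0=n-1$ to $m_{J+1}=0$.  A second bound is
$\gap^*(G)\le\Gamma(G)$, where $\Gamma(G)$ is the largest value of
$(|S|-1)/\diam(S)$ over nonsingleton connected sets.  Neither bound has a
converse.  Corollary~\ref{cor:examples} gives trees on which both diverge
although every weighting has bounded gap.

The parameter that admits a converse is an average over scales.  Let
$N_G(S,r)$ be the set of vertices at distance less than $r$ from $S$.  For
an integer $m\ge0$, put
\begin{equation}
\Psi_m(G):=\max_{h,S}\;
\frac{\sum_{j=0}^{h}\min\{m,|N_G(S,2^j)|\}}{(h+1)\,2^h},
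\label{eq:psi}
\end{equation}
where $h\ge0$ is an integer and $S$ is a connected set with $|S|\le2^h$.
We call $\Psi(G):=\Psi_n(G)$ the \emph{neighborhood growth} of $G$.

There are three main results.
\begin{enumerate}
\item \emph{Fragmentation with a geometric tail.}
Theorem~\ref{thm:main} gives an absolute constant $A$ such that every
weighted graph with no $K_t$ minor satisfies
\begin{equation*}
\gap(G,w)\le\sum_{j<k}\kappa_j+A\log t\cdot\Psi_{m_k}(G)
\end{equation*}
for all $0\le k\le J+1$.  Every graph qualifies with $t=n+1$.  The choice
$k=J+1$ is exactly \eqref{eq:sun}, while $k=0$ needs no fragmentation
hypothesis.

\item \emph{The worst-case gap of each support graph.}
Theorem~\ref{thm:lower} constructs bad weights on every connected graph.
Together the two theorems give
\begin{equation*}
\Psi(G)/600\le\gap^*(G)\le A\log t\cdot\Psi(G).
\end{equation*}
Thus $\gap^*(G)=\Theta(\Psi(G))$ for every tree and every planar graph.
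Proposition~\ref{prop:expander} shows that the order $\log t$ cannot be
reduced.

\item \emph{A two-sided bound for each instance.}
Theorem~\ref{thm:flat} determines $\gap(G,w)$ within a factor $\ee$ from
minimum cuts into small pieces and into low-diameter pieces.  It makes no
assumption on the graph or the weights.
\end{enumerate}

The first two results are the main contribution.  The third combines
standard devices and is used throughout.  We apply the three results to
obtain the sharp orders in Table~\ref{tab:comparison}.  All of them compare
optimal values; none is a guarantee for a clustering algorithm.

Sections~\ref{sec:related} and~\ref{sec:preliminaries} cover earlier work
and notation.  Section~\ref{sec:flat} proves the two-sided bound.
Sections~\ref{sec:coarsening} and~\ref{sec:discount} prepare the upper
bound, which is proved in Section~\ref{sec:main}.
Section~\ref{sec:lower} contains the lower bound, and
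Section~\ref{sec:consequences} treats specific graph families.

\section{Related Work}
\label{sec:related}

The closest work is that of Sun~\cite{Sun2026}, which introduced the gap.
Besides the two bounds above, it proves that the largest gap on $n$
vertices is $(2n-1)/3$, that unweighted complete binary trees have gap
$\Theta(\log n)$, and that the gap is bounded by a mean density along a
free-optimal hierarchy.  Its lower bounds concern cliques and binary trees,
whereas ours applies to every support graph.  We use its normal forms, and
the treatment of the first $k$ scales in Theorem~\ref{thm:main} is its
charging argument.

Charikar and Chatziafratis wrote the Dasgupta cost of a hierarchy as a sum
of cut weights, one for each cluster size~\cite{CC2017}.  That identity
gives the lower estimates for the two optima in Theorem~\ref{thm:flat}.
The upper estimates use geometric scales with a random offset, a familiar
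technique that appears in hierarchical clustering in the work of Dasgupta
and Long~\cite{DasguptaLong2005}.

Our upper bound builds one length function for each cluster size.  These
functions play the role of spreading metrics~\cite{ENRS2000}, which were
applied to Dasgupta's objective in~\cite{RoyPokutta2017,CC2017}.  There
they solve a convex relaxation; here they must be extracted from a
dominating ultrametric.  We round them with padded decompositions,
introduced for minor-free graphs by Klein, Plotkin, and
Rao~\cite{KPR1993}, in the optimal form due to Conroy and
Filtser~\cite{ConroyFiltser2025}.

The density $\Gamma(G)$ is the classical local-density lower bound for
bandwidth; see Feige~\cite{Feige2000}.  Our replacement for it is a packing
condition of Carleson type.  The principle that exponentiating a small
potential cannot create large shortcuts is known from the theory of strong
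$A_\infty$ weights~\cite{Semmes1993,Costea2009}.
Lemma~\ref{lem:crossing} is a discrete statement in that spirit.  We prove
it directly, by a stopping-time argument and a Vitali covering.

Table~\ref{tab:comparison} compares our results with what the fragmentation
and density bounds of~\cite{Sun2026} yield.

\begin{table*}[t]
\caption{Bounds on the gap, with $\psi(n)=n/(\log n\log\log n)$.  The last
four rows give worst cases over the family.}
\label{tab:comparison}
\centering
\footnotesize
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}lll@{}}
\hline
Setting & From $\sum_j\kappa_j$ and $\Gamma$ \cite{Sun2026} & This paper\\
\hline
Any graph, given weights & upper bounds only
 & determined within a factor $\ee$ (Theorem~\ref{thm:flat})\\
Any graph excluding a fixed minor, worst weights & at most $\Gamma(G)$
 & $\Theta(\Psi(G))$ (Corollary~\ref{cor:characterization})\\
Square grid, all weights & $O(\sqrt n)$
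 & $\Theta(\sqrt n/\log n)$ (Corollary~\ref{cor:examples})\\
Bounded degree, fixed excluded minor, all weights & $O(n/\log n)$
 & $\Theta(\psi(n))$ (Theorem~\ref{thm:uniform})\\
The same, with every $\kappa_j\le K$ & $O(\min\{K\log n,\,n/\log n\})$
 & $\Theta(K\log(1+\psi(n)/K))$ (Theorem~\ref{thm:uniform})\\
Bounded degree, planar, unit weights & no better than $O(\sqrt n)$
 & $\Theta(\sqrt{n/\log n})$ (Theorem~\ref{thm:planar})\\
\hline
\end{tabular}
\end{table*}

\section{Preliminaries}
\label{sec:preliminaries}

Throughout, $G=(V,E)$ is a connected graph on $n\ge2$ vertices with
positive edge weights $w$ of total $W$.  Every edge has length one in
$d_G$, and $\diam$ refers to $d_G$.  A vertex set is \emph{connected} if it
is nonempty and induces a connected subgraph.  Balls are open:
$B_G(x,r):=N_G(\{x\},r)$.  We write $H_b:=\sum_{r=1}^b1/r$ and use
\begin{equation}
1+p/2\le H_{2^p}\le1+p .
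\label{eq:harmonic}
\end{equation}

A \emph{hierarchy} $T$ is a rooted tree with leaf set $V$, and $C_T(x,y)$
is the set of leaves below the lowest common ancestor of $x$ and $y$.  The
value $\OPTfree$ is the minimum of $\sum_{xy\in E}w_{xy}u(x,y)$ over
ultrametrics $u\ge d_G$.  For $\OPTcard$ one also requires
$u(x,y)=|C_T(x,y)|-1$ for a binary hierarchy $T$.  By
\cite[Corollaries~2 and~4]{Sun2026},
\begin{align}
\OPTfree&=\min_T\sum_{xy\in E}w_{xy}\diam\bigl(C_T(x,y)\bigr),
\label{eq:free}\\
\OPTcard&=\min_T\sum_{xy\in E}w_{xy}\bigl(|C_T(x,y)|-1\bigr).
\label{eq:card}
\end{align}
Both minima may range over all hierarchies, since diameter labels always
dominate $d_G$ and binary refinement increases no label.  It follows that
$W\le\OPTfree\le\OPTcard$ and that some optimal free ultrametric is integer
valued.  With $d_G$ held fixed, \eqref{eq:free} and \eqref{eq:card} extend
continuously to $w\ge0$.  We may therefore allow zero weights, with $W>0$,
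when bounding $\gap^*(G)$ from below.

We recall the profile of~\cite{Sun2026}.  Fix $\alpha\in(0,1/2]$ and set
\begin{gather*}
q:=1-\alpha,\qquad J:=\lfloor\log_{1/q}(n-1)\rfloor,\\
m_j:=\lfloor q^j(n-1)\rfloor .
\end{gather*}
A connected set $S$ has \emph{scale} $j$ if
$q^{j+1}(n-1)<|S|-1\le q^j(n-1)$.  Let $W(S)$ be the weight of $G[S]$.  Then
$\operatorname{frag}_\alpha(S)$ is the minimum of
$(|S|-1)\,w(S_1,S_2)/W(S)$ over partitions of $S$ into two connected sets
with $|S_i|-1\le q(|S|-1)$, where $w(S_1,S_2)$ is the weight of the cut.
It is $+\infty$ if there is no such partition.  Finally, $\kappa_j$ is the
largest value of $\operatorname{frag}_\alpha$ at scale $j$, or $0$ if that
scale is empty.

The parameter \eqref{eq:psi} is nondecreasing in $m$, with $\Psi_0=0$ and
$\Psi_{m+1}\le2\Psi_m$ for $m\ge1$.  The set $N_G(S,2^h)$ in its definition
is connected and has diameter at most $3(2^h-1)$, so
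$\Psi(G)\le3\Gamma(G)$.

The main theorem uses one further result.  Conroy and
Filtser~\cite[Theorem~2]{ConroyFiltser2025} proved that $K_t$-minor-free
graphs have $(O(\log t),\Omega(1))$-padded decomposition schemes.  Applied
to the ball around one end of an edge, this gives the following statement
for $t\ge3$.
\begin{itemize}
\item[(P)] There is $\beta_t=O(\log t)$ such that, for every
$K_t$-minor-free graph with positive edge lengths $\ell$ and every $D>0$,
some random partition of the vertices into sets of $\ell$-diameter at most
$D$ separates the ends of each edge $e$ with probability at most
$\beta_t\ell(e)/D$.
\end{itemize}
Here $\ell$-diameter is measured in the shortest-path metric of the whole
graph.

\section{A Flat Form of the Two Optima}
\label{sec:flat}

For integers $s,r\ge1$, let $c(s)$ be the least weight of an edge set whose
deletion leaves components with at most $s$ vertices.  Let $f(r)$ be the
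least weight of an edge set whose deletion leaves components of
$d_G$-diameter less than $r$.  Both sequences are nonincreasing and vanish
from index $n$ on.

\begin{theorem}[Two-sided fragmentation]
\label{thm:flat}
Let $w\ge0$ with $W>0$, and put $\mathcal C:=\sum_{s\ge1}c(s)$ and
$\mathcal F:=\sum_{r\ge1}f(r)$.  Then
\begin{equation*}
\mathcal C\le\OPTcard\le\ee\,\mathcal C,
\qquad
\mathcal F\le\OPTfree\le\ee\,\mathcal F .
\end{equation*}
Hence
$\ee^{-1}\mathcal C/\mathcal F\le\gap(G,w)\le\ee\,\mathcal C/\mathcal F$.
\end{theorem}

\begin{IEEEproof}
Let the label $\lambda(S)$ be either $|S|-1$ or $\diam(S)$.  For real
$r>0$, let $g(r)$ be the least weight of a deletion after which every
component has label less than $r$.  Labels are integers, so
$\int_0^\infty g$ equals $\mathcal C$ or $\mathcal F$, respectively.

Given $T$, delete the edges $xy$ with $\lambda(C_T(x,y))\ge r$.  Each
remaining component lies in a maximal cluster of label less than $r$, so
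the deleted weight is at least $g(r)$.  The integral of this weight over
$r$ is the cost of $T$.  This proves both lower estimates.

Conversely, take $\xi\in[0,1)$ and $r_i:=\ee^{i+\xi}$ for $i\in\mathbb Z$.
Let $D_i$ attain $g(r_i)$, with $D_i=\emptyset$ when $r_i>\lambda(V)$.  The
components of $G-\bigcup_{k\ge i}D_k$ form a partition $\mathcal P_i$ whose
blocks have label less than $r_i$.  These partitions are nested and range
from the singletons to $\{V\}$, so they define a hierarchy.  If $i$ is the
largest index with $e\in D_i$, then $e$ lies within a block of
$\mathcal P_{i+1}$ and receives a label less than $\ee r_i$.  The cost is
thus at most $\ee\sum_ir_ig(r_i)$.  The average of this bound over $\xi$ is
$\ee\int_0^\infty g$.
\end{IEEEproof}

\section{Coarsening of Ultrametric Walks}
\label{sec:coarsening}

Fix an integer-valued ultrametric $u\ge d_G$, and write $u(e):=u(x,y)$ for
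an edge $e=xy$.  A walk that travels far in $G$ must pay at every scale of
$u$.  The next lemma turns this into a logarithmic saving, which accounts
for the factor $h+1$ in \eqref{eq:psi}.

\begin{lemma}[Coarsening a walk]
\label{lem:coarsening}
Let $Q$ be a walk in $G$ whose steps have total $u$-length $L$, and let
$b\ge1$ be an integer.  Some connected set $S$ contains the first vertex of
$Q$ and satisfies
\begin{equation*}
|S|\le1+L/H_b,\qquad Q\subseteq N_G(S,b).
\end{equation*}
In particular, the ends of $Q$ are at $d_G$-distance at most $L/H_b+b-1$.
\end{lemma}

\begin{IEEEproof}
Let $k_r$ count the steps of $u$-length at least $r$.  Since
$\sum_{r=1}^bk_r\le L$, some $r\le b$ has $rk_r\le L/H_b$.  These $k_r$
steps divide $Q$ into $k_r+1$ segments.  By the ultrametric inequality each
segment has $u$-diameter at most $r-1$, and hence $d_G$-diameter at most
$r-1$.  The first vertices of consecutive segments can therefore be joined
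by paths with at most $r$ edges.  Let $S$ consist of these first vertices
and paths.
\end{IEEEproof}

Now fix a connected set $U\subseteq V$ with $2\le|U|\le m$.  Form a graph
$X$ from $G[U]$ by replacing each edge $e$ with a path $P_e$ of $u(e)$ unit
edges.  Let $\delta$ be the metric of $X$, and put $\mu(Y):=|Y\cap U|$ for
$Y\subseteq V(X)$.

\begin{lemma}[Packing condition]
\label{lem:packing}
Put $\theta:=160\,\Psi_m(G)$.  For every integer $h\ge0$ and every connected
$Y\subseteq V(X)$ with $|Y|\le2^h$,
\begin{equation}
\sum_{j=0}^h\mu\bigl(N_X(Y,2^j)\bigr)\le\theta\,2^h .
\label{eq:packing}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Set $p:=\lfloor h/2\rfloor$, $b:=2^p$, $g:=\lfloor\log_2H_b\rfloor$, and
$h':=h-g+2$.  By \eqref{eq:harmonic},
\begin{equation}
2^g\ge(h+3)/8,\qquad 0\le g\le\min\{p,\,p/2+1\}.
\label{eq:g}
\end{equation}

Let $S_0:=Y\cap U$ if this set is nonempty.  Otherwise $Y$ lies in the
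interior of one path $P_e$, and $S_0$ consists of one end of $e$.  Because
$Y$ is connected, an edge $e$ has an end in $S_0$ whenever $Y$ meets the
interior of $P_e$.  Moreover, the edges with $P_e\subseteq Y$ contain a
spanning tree of $S_0$, and its $u$-length is less than $|Y|$.  A tour of
that tree has $u$-length less than $2^{h+1}$.
Lemma~\ref{lem:coarsening} gives a connected set $S\subseteq V$ with
\begin{equation*}
|S|\le1+2^{h+1-g}\le2^{h'},\qquad S_0\subseteq N_G(S,b).
\end{equation*}

Let $y\in U\cap N_X(Y,2^j)$.  On a shortest path in $X$ from $y$ to $Y$,
let $y'$ be the last vertex of $U$.  Then $d_G(y',S_0)\le1$, and $y$ is
joined to $y'$ by a walk of $u$-length less than $2^j$.  A second use of
Lemma~\ref{lem:coarsening} yields
\begin{equation*}
d_G(y,S)\le(2^{j-g}+b-1)+1+(b-1)<2^{i(j)},
\end{equation*}
where $i(j):=\max\{j-g,p\}+2$.  With $\nu_i:=\min\{m,|N_G(S,2^i)|\}$, the
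left side of \eqref{eq:packing} is therefore at most
\begin{equation*}
\sum_{j=0}^h\nu_{i(j)}=(p+g)\nu_{p+2}+\sum_{i=p+2}^{h'}\nu_i .
\end{equation*}
By \eqref{eq:g}, the last sum has $h-p-g+1\ge p/2\ge(p+g)/4$ terms, each at
least $\nu_{p+2}$.  The whole expression is thus at most
\begin{align*}
5\sum_{i=0}^{h'}\nu_i
&\le5(h'+1)2^{h'}\Psi_m(G)\\
&\le20(h+3)2^{h-g}\Psi_m(G)\le\theta\,2^h .
\end{align*}
\end{IEEEproof}

\section{Discounted Lengths}
\label{sec:discount}

We continue to work in $X$ and drop it from the notation for balls.  Put
$M:=2^{11}\theta$ and
\begin{equation*}
\phi_j(v):=\frac{\mu(B(v,2^j))}{2^j},\quad
\omega_h(v):=\exp\Bigl(-\frac1M\sum_{j=1}^h\phi_j(v)\Bigr).
\end{equation*}
Condition \eqref{eq:packing} for singletons gives $\phi_j(v)\le\theta$.

Informally, $\phi_j(v)$ is the cardinality cost per unit length of cutting
near $v$ at radius $2^j$.  Paying it at every radius would lose a
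logarithmic factor.  The discount $\omega_h$ moves cuts away from vertices
that have already paid a lot.  We must show that it does not make any long
path too short to be cut.

\begin{lemma}[Discounted paths remain long]
\label{lem:crossing}
Let $h\ge0$, and let $Q$ be a simple path in $X$ with ends $x,y$ such that
$\delta(x,y)\ge2^h-1$.  Then
\begin{equation*}
\sum_{v\in Q}\omega_h(v)\ge\frac{2^h}{2\ee}.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
We use induction on $h$.  The case $h=0$ holds because $\omega_0=1$.  Let
$h\ge1$ and $R:=2^h$, and suppose that $Q$ violates the claim.  Call
$v\in Q$ \emph{light} if $\sum_{j=1}^h\phi_j(v)\le M$, and \emph{heavy}
otherwise.  A light vertex has $\omega_h(v)\ge1/\ee$, so fewer than $R/2$
vertices are light.

\emph{Stopping balls.}
For heavy $z$, let $k=k(z)\in\{0,\ldots,h-1\}$ be the largest index with
\begin{equation}
\sum_{j=k+1}^h\phi_j(z)>M,
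\label{eq:stopping}
\end{equation}
and put $r_z:=2^k$.  If $v\in B(z,r_z)$ and $j>k$, then
$B(v,2^j)\subseteq B(z,2^{j+1})$.  By the maximality of $k$,
\begin{equation*}
\sum_{j=k+1}^h\phi_j(v)\le2\sum_{j=k+2}^{h+1}\phi_j(z)
\le2(M+\theta)\le3M .
\end{equation*}
Hence $\omega_h\ge\ee^{-3}\omega_k$ on $B(z,r_z)$.  One of $x,y$ is at
distance at least $(R-1)/2\ge r_z-1$ from $z$.  So $Q$ has a subpath inside
$B(z,r_z)$ whose ends are at distance $r_z-1$, and induction gives
\begin{equation}
\sum_{v\in Q\cap B(z,r_z)}\omega_h(v)\ge\ee^{-3}\frac{r_z}{2\ee}.
\label{eq:inside}
\end{equation}

Scan the heavy vertices by nonincreasing $r_z$, keeping $z$ when
$B(z,r_z)$ is disjoint from all balls kept earlier.  Let $Z$ be the set of
kept vertices.  The balls $B(z,2r_z)$, $z\in Z$, cover all heavy vertices.
Since the kept balls are disjoint and $Q$ violates the claim,
\eqref{eq:inside} implies
\begin{equation}
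\sum_{z\in Z}r_z<\ee^3R<21R .
\label{eq:radii}
\end{equation}

\emph{A small connected set.}
The path $Q$ is covered by two kinds of \emph{pieces}: the singletons
$\{z\}$ with $z$ light, for which we put $a_z:=1/2$, and the balls
$B(z,2r_z)$ with $z\in Z$, for which $a_z:=2r_z$.  Every vertex of a piece
is within $a_z-1/2$ of its center.  Call two pieces adjacent if they
contain vertices at distance at most one.  As $Q$ is connected, there is a
chain of distinct, consecutively adjacent pieces that starts with a piece
containing $x$ and ends with a piece containing $y$.  Its centers
$z_1,\ldots,z_p$ satisfy
\begin{equation}
\delta(z_i,z_{i+1})\le a_{z_i}+a_{z_{i+1}} .
\label{eq:chain}
\end{equation}
Join consecutive centers by shortest paths.  This gives a connected set $Y$
containing all $z_i$, and by \eqref{eq:radii},
\begin{equation}
|Y|\le2\sum_ia_{z_i}<R/2+84R<2^{h+7}.
\label{eq:Y}
\end{equation}

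\emph{Projection to a line.}
Let $I_z:=[\delta(x,z)-a_z,\ \delta(x,z)+a_z]$.  By \eqref{eq:chain},
consecutive intervals $I_{z_i}$ intersect.  The first contains $-1/2$, and
the last contains $\delta(x,y)+1/2$, so their union has length at least
$R$.  The light centers account for less than $R/2$ of it.  Among the heavy
centers of the chain, choose a minimal subset $Z'$ whose intervals have the
same union as those of all heavy centers of the chain.  By minimality, no
point lies in three of the chosen intervals.  Each has length $4r_z$, so
\begin{equation}
\sum_{z\in Z'}r_z>R/8 .
\label{eq:Zprime}
\end{equation}

Fix $j\ge1$ and $v\in U$, and consider those $z\in Z'$ with $k(z)<j$ and
$v\in B(z,2^j)$.  They exist only if $v\in N_X(Y,2^j)$.  Their intervals
lie within $2^{j+1}$ of the point $\delta(x,v)$ and cover no point three
times.  Hence the sum of their lengths is at most $2^{j+3}$, and the sum of
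their radii $r_z$ is at most $2^{j+1}$.  Summing over $v$ and dividing by
$2^j$ gives
\begin{equation*}
\sum_{z\in Z':\,k(z)<j}r_z\phi_j(z)\le2\mu\bigl(N_X(Y,2^j)\bigr).
\end{equation*}
Now \eqref{eq:stopping}, \eqref{eq:Zprime}, \eqref{eq:Y}, and
\eqref{eq:packing} yield
\begin{align*}
\frac{MR}{8}
&<\sum_{z\in Z'}r_z\sum_{j=k(z)+1}^h\phi_j(z)\\
&\le2\sum_{j=1}^h\mu\bigl(N_X(Y,2^j)\bigr)
\le2^{8}\theta R=\frac{MR}{8},
\end{align*}
a contradiction.
\end{IEEEproof}

\section{Fragmentation with a Geometric Tail}
\label{sec:main}

We first convert the discounted lengths into a hierarchy on $U$.  Its cost
is charged only to the part of the free objective inside $U$.

\begin{proposition}[Completion of a cluster]
\label{prop:completion}
Suppose that $G$ has no $K_t$ minor.  Let $u\ge d_G$ be an integer-valued
ultrametric, and let $U$ be connected with $2\le|U|\le m$.  Then
\begin{equation*}
\OPTcard(G[U],w)\le A_0\beta_t\Psi_m(G)\!\!\sum_{e\in E(G[U])}\!\!w_eu(e)
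\end{equation*}
for an absolute constant $A_0$.
\end{proposition}

\begin{IEEEproof}
Let $s$ range over the powers of two with $1\le s<|U|$.  For $v\in V(X)$,
let $h_s(v)$ be the least integer $i\ge0$ with $\mu(B(v,2^i))>s$.  It is
positive because $B(v,1)=\{v\}$.  Define
\begin{equation*}
\lambda_s(v):=2^{-h_s(v)}\omega_{h_s(v)}(v),\qquad
\ell_s(e):=\sum_{v\in P_e}\lambda_s(v).
\end{equation*}

We first bound the total length.  The values $s$ with $h_s(v)=i$ are
distinct powers of two below $\mu(B(v,2^i))$, so they sum to less than
twice that number.  Therefore
\begin{equation*}
\sum_ss\lambda_s(v)\le2\sum_{i\ge1}\phi_i(v)\omega_i(v)
\le2\int_0^\infty\ee^{-a/M}da=2M,
\end{equation*}
since the middle sum is a right Riemann sum of a decreasing function.  The
path $P_e$ has $u(e)+1\le2u(e)$ vertices, and hence
\begin{equation}
\sum_ss\,\ell_s(e)\le4Mu(e).
\label{eq:budget}
\end{equation}

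Next we show that a subset of $U$ whose $\ell_s$-diameter in $G[U]$ is at
most $1/44$ has at most $s$ vertices.  Let $x$ belong to the subset, and put
$h:=h_s(x)-1$, so that $\mu(B(x,2^h))\le s$.  For $v\in B(x,2^h)$ we have
$B(v,2^{h+2})\supseteq B(x,2^{h+1})$, and so $h_s(v)\le h+2$.  Because
$\ee^{-2\theta/M}\ge1/2$,
\begin{equation*}
\lambda_s(v)\ge2^{-h-2}\omega_{h+2}(v)\ge2^{-h-3}\omega_h(v).
\end{equation*}
Consider a simple path in $G[U]$ from $x$ to a vertex outside $B(x,2^h)$.
Its subdivision has an initial segment that stays in this ball and ends at
distance $2^h-1$ from $x$.  By Lemma~\ref{lem:crossing}, the
$\ell_s$-length of the path is at least $1/(16\ee)>1/44$.  The subset is
therefore contained in $B(x,2^h)$, as required.

Let $c_U$ denote the sequence $c$ for $G[U]$.  Applying (P) with $D=1/44$
and taking expectations gives
$c_U(s)\le44\beta_t\sum_ew_e\ell_s(e)$.  By Theorem~\ref{thm:flat}, the
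monotonicity of $c_U$, and \eqref{eq:budget},
\begin{align*}
\OPTcard(G[U],w)&\le\ee\sum_ss\,c_U(s)\\
&\le176\,\ee\,\beta_tM\sum_{e\in E(G[U])}w_eu(e).
\end{align*}
Finally, $M=2^{11}\cdot160\,\Psi_m(G)$.
\end{IEEEproof}

\begin{theorem}[Fragmentation with a geometric tail]
\label{thm:main}
There is an absolute constant $A$ with the following property.  If $G$ is
connected and has no $K_t$ minor, $t\ge3$, then for all positive weights,
all $\alpha\in(0,1/2]$, and all $k\in\{0,\ldots,J+1\}$,
\begin{equation}
\gap(G,w)\le\sum_{j=0}^{k-1}\kappa_j+A\log t\cdot\Psi_{m_k}(G).
\label{eq:main}
\end{equation}
\end{theorem}

\begin{IEEEproof}
We may assume that $\kappa_0,\ldots,\kappa_{k-1}$ are finite.  Following
\cite[Theorem~9]{Sun2026}, start from $V$ and repeatedly split every
cluster $S$ of scale $j<k$ by a partition attaining
$\operatorname{frag}_\alpha(S)$.  The edges separated at $S$ cost at most
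$\kappa_jW(S)$.  Each split multiplies $|S|-1$ by at most $q$, so the split
clusters of one scale are disjoint.  This phase thus costs at most
$W\sum_{j<k}\kappa_j\le\OPTfree\sum_{j<k}\kappa_j$.

The unsplit clusters are connected, partition $V$, and have at most $m_k+1$
vertices each.  If $m_k=0$, the hierarchy is complete.  Otherwise fix an
optimal integer-valued free ultrametric $u$ on $V$, and complete each
nonsingleton cluster by Proposition~\ref{prop:completion}.  The edge sets
of these clusters are disjoint, so the additional cost is at most
\begin{equation*}
A_0\beta_t\Psi_{m_k+1}(G)\OPTfree\le2A_0\beta_t\Psi_{m_k}(G)\OPTfree .
\end{equation*}
The theorem follows from \eqref{eq:card} and $\beta_t=O(\log t)$.
\end{IEEEproof}

Since $m_{J+1}=0$ and $\Psi_0=0$, the case $k=J+1$ of \eqref{eq:main} is
\eqref{eq:sun} with no loss in the constant.  For smaller $k$, the entries
$\kappa_k,\ldots,\kappa_J$ may be infinite.

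\section{The Worst-Case Gap of a Support Graph}
\label{sec:lower}

The lower bound needs no excluded minor.  We give a connected set a
backbone of unit weight and attach the surrounding vertices to it, more
weakly as their distance grows.

\begin{theorem}[Neighborhood growth forces a gap]
\label{thm:lower}
Every connected graph $G$ satisfies $\gap^*(G)\ge\Psi(G)/600$.
\end{theorem}

\begin{IEEEproof}
Since $\gap^*(G)\ge1$, assume $\Psi(G)\ge4$.  Let $h$ and $S$ attain
$\Psi(G)$.  Put $\nu_j:=|N_G(S,2^j)|$ and
\begin{gather*}
\Sigma:=\sum_{j=0}^h\nu_j=(h+1)2^h\Psi(G),\\
\sigma:=\lfloor\Sigma/2^{h+2}\rfloor,\qquad s_j:=2^j\sigma .
\end{gather*}
Then $\sigma\ge1$, $\sigma\ge\Sigma/2^{h+3}$, and
$\sum_{j=0}^hs_j\le\Sigma/2$.

Choose a spanning tree of $G[S]$, the \emph{backbone}, and extend it by
breadth-first search from $S$ to a tree $T_0$ on $N_G(S,2^h)$.  Backbone
edges get weight $1$, and all other edges start at $0$.  For each
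$y\in N_G(S,2^h)\setminus S$, take the least $j$ with $y\in N_G(S,2^j)$ and
add $1/s_j$ to every edge of the $T_0$-path from $y$ to $S$.  This path has
fewer than $2^j$ edges, so
\begin{equation}
W\le2^h+\nu_h/\sigma\le9\cdot2^h .
\label{eq:W}
\end{equation}

Suppose that deleting $D$ leaves components of size at most $s_j$ and that
$D$ contains $k$ backbone edges.  The components meeting $S$ hold at most
$(k+1)s_j$ vertices.  Every other vertex of $N_G(S,2^j)$ has an edge of $D$
on its path to $S$, and it added at least $1/s_j$ to that edge.  Thus
\begin{equation*}
w(D)\ge k+\frac{\nu_j-(k+1)s_j}{s_j}=\frac{\nu_j}{s_j}-1 .
\end{equation*}
So $s_jc(s_j)\ge\nu_j-s_j$, and the monotonicity of $c$ gives
\begin{equation*}
\mathcal C\ge\frac12\sum_{j=0}^hs_jc(s_j)\ge\frac{\Sigma}{4}.
\end{equation*}

To bound $f(r)$, root $T_0$ and put $p:=\lceil r/2\rceil$.  Group its edges
by depth modulo $p$.  Delete the lightest group and, at no cost, all edges
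outside $T_0$.  The components have diameter at most $2(p-1)<r$, so
$f(r)\le2W/r$.  Also $f(r)=0$ for $r\ge2^{h+2}$, because $T_0$ has diameter
less than $2^{h+2}$.  By \eqref{eq:harmonic} and \eqref{eq:W},
\begin{equation*}
\mathcal F\le2W(h+3)\le54(h+1)2^h .
\end{equation*}
Theorem~\ref{thm:flat} gives a gap of at least
$\Psi(G)/(216\ee)>\Psi(G)/600$.  By continuity, the zero weights can be
made positive.
\end{IEEEproof}

\begin{corollary}[Characterization under an excluded minor]
\label{cor:characterization}
If $G$ is connected and has no $K_t$ minor, then
\begin{equation*}
\Psi(G)/600\le\gap^*(G)\le A\log t\cdot\Psi(G).
\end{equation*}
In particular, a family of connected graphs excluding a fixed minor has
uniformly bounded gap over all weightings if and only if its neighborhood
growth is bounded.
\end{corollary}

\begin{IEEEproof}
Use Theorem~\ref{thm:lower}, and Theorem~\ref{thm:main} with $k=0$.
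\end{IEEEproof}

\section{Sharp Orders and an Obstruction}
\label{sec:consequences}

All estimates in this section are for large $n$.  Ball sizes are enough to
evaluate $\Psi$ in our examples.  A connected set $S$ with $|S|\le2^h$ is
visited by a walk with at most $2^{h+1}$ vertex occurrences.  Cutting the
walk into segments of at most $2^j$ occurrences shows that, for $j\le h$,
\begin{equation}
|N_G(S,2^j)|\le2^{h+1-j}\max_x|B_G(x,2^{j+1})| .
\label{eq:tube}
\end{equation}

\begin{lemma}[Linear growth at small radii]
\label{lem:growth}
Let $k\ge0$.  If $|B_G(x,2^{j+1})|\le b\,2^j$ for all $x$ and all
$0\le j\le k$, then
\begin{equation*}
\Psi_m(G)\le2b+\frac{m}{(k+2)2^{k+1}} .
\end{equation*}
\end{lemma}

\begin{IEEEproof}
By \eqref{eq:tube}, the terms with $j\le k$ contribute at most $2b$ to
\eqref{eq:psi}.  Other terms occur only if $h>k$.  They contribute at most
$m(h-k)/((h+1)2^h)$, and $(h-k)2^{-(h-k)}\le1/2$.
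\end{IEEEproof}

\begin{corollary}[Subdivided trees and grids]
\label{cor:examples}
\leavevmode
\begin{enumerate}
\item Replace each edge of a complete binary tree on $p$ vertices by a path
with $2^p$ edges.  The resulting tree has $\gap^*=O(1)$.
\item The square grid on $n$ vertices has $\gap^*=\Theta(\sqrt n/\log n)$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
By Corollary~\ref{cor:characterization}, it suffices to estimate $\Psi$.
For the tree, apply Lemma~\ref{lem:growth} with $k=p$, $b=O(1)$, and
$m=n\le p2^p$.

For the grid, \eqref{eq:tube} gives
$|N_G(S,2^j)|=O(\min\{n,2^{h+j}\})$.  If $2^h\le\sqrt n$, the quotient in
\eqref{eq:psi} is $O(2^h/(h+1))$.  Otherwise, bounding the minimum by the
geometric mean gives $O(\sqrt n/(h+1))$.  Both are $O(\sqrt n/\log n)$.
This order is attained by a singleton $S$ and the least $h$ for which $2^h$
exceeds the diameter.
\end{IEEEproof}

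On the subdivided tree, $\Gamma=\Omega(\log n/\log\log n)$.  With unit
weights every nonempty scale has $\kappa_j\ge1$, so
$\sum_j\kappa_j=\Omega(\log n)$.  On the unit-weight grid, both $\Gamma$
and $\sum_j\kappa_j\ge\OPTcard/W$ are $\Omega(\sqrt n)$.

For a uniform profile $\kappa_j\le K$, inequality \eqref{eq:sun} gives
$O(K\log n)$, and \cite[Theorem~14]{Sun2026} proves tightness at $K=1$.
Theorem~\ref{thm:main} gives the correct order for every $K\ge1$ on
minor-free graphs of bounded degree.  Put $\psi(n):=n/(\log n\log\log n)$.

\begin{theorem}[Sharp dependence on a uniform profile]
\label{thm:uniform}
Fix $t,\Delta\ge3$ and $\alpha$.  If $G$ has maximum degree at most $\Delta$
and no $K_t$ minor, then $\gap^*(G)=O(\psi(n))$.  If moreover
$\kappa_j\le K$ for all $j$, where $K\ge1$, then
\begin{equation}
\gap(G,w)=O\bigl(K\log(1+\psi(n)/K)\bigr).
\label{eq:uniform}
\end{equation}
For $\alpha=1/3$ and every $K\ge1$, the order in \eqref{eq:uniform} is
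attained on complete binary trees with weights in $[1,K]$.  In particular,
these trees have $\gap^*=\Theta(\psi(n))$.
\end{theorem}

\begin{IEEEproof}
Balls of integer radius $r$ have at most $\Delta^r$ vertices.  For large
$m$, apply Lemma~\ref{lem:growth} with $b=\sqrt m$ and the largest $k$ such
that $\Delta^{2^{k+1}}\le\sqrt m$.  This gives $\Psi_m(G)=O(\psi(m))$.  The
first claim follows, and with it \eqref{eq:uniform} for $K\ge\psi(n)$.  For
$K\le\sqrt n$, use \eqref{eq:main} with $k=J+1$.  In the remaining range,
use the least $k$ with $q^k\le K/\psi(n)$.  Then
$k=O(\log(1+\psi(n)/K))$ and $m_k\le m:=\lfloor Kn/\psi(n)\rfloor$.  Since
$m\ge\sqrt n$, we have $\psi(m)=O(K)$, and \eqref{eq:uniform} follows.

For tightness, take the complete binary tree of height $h$ and put
$\tau:=h\log_2h$.  We may assume $K\le n/(8\tau)$, because the weights for
this value already give gap $\Omega(\psi(n))$.  Let $n_e$ be the number of
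vertices below $e$, and set
\begin{equation*}
w_e:=\min\{K,\ 1+n_e/\tau\}.
\end{equation*}
Every nonsingleton subtree has a $1/3$-balanced cut consisting of one
edge~\cite[Lemma~11]{Sun2026}, so $\kappa_j\le K$.

Measure height from the leaves.  The edges whose upper end has height $i$
weigh at most $2n2^{-i}+n/\tau$ in total.  Deleting them for all $i$
divisible by $p:=\lceil r/2\rceil$ shows that
$f(r)\le4n2^{-p}+nh/(p\tau)$.  As $f(r)=0$ for $r>2h$, we get
$\mathcal F=O(n)$.

The root and the edges of weight $K$ form a subtree.  Let $s\ge K\tau$, and
suppose that $D$ contains $k$ edges of weight $K$ and leaves components of
size at most $s$.  At least $n-(k+1)s$ vertices are cut off from that
subtree.  Each lies below a deleted edge $e$ with $w_e<K$, and such an edge
has $w_e\ge n_eK/s$.  Hence
\begin{equation*}
w(D)\ge Kk+\bigl(n-(k+1)s\bigr)K/s=K(n/s-1).
\end{equation*}
Summing over $K\tau\le s\le n/2$ gives
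$\mathcal C=\Omega(Kn\log(n/(K\tau)))$.  Theorem~\ref{thm:flat} finishes
the proof.
\end{IEEEproof}

With unit weights, planar graphs have a much smaller worst case.  The proof
applies Baker's shifting technique~\cite{Baker1994} to low-diameter
components in place of single vertices.  It uses the fact that $L$
consecutive breadth-first layers of a planar graph induce a subgraph of
treewidth $O(L)$~\cite{Eppstein2000}.

\begin{theorem}[Unweighted planar graphs]
\label{thm:planar}
Planar graphs of bounded degree with unit weights have gap
$O(\sqrt{n/\log n})$.  This order is attained with maximum degree $5$.
\end{theorem}

\begin{IEEEproof}
Fix integers $s,L\ge1$.  Some $r\le L$ has $rf(r)\le\mathcal F/H_L$.  Let
$D$ attain $f(r)$, and fix a breadth-first layering of $G$.  Choose a
representative in each component of $G-D$, and let $\pi(v)$ be the layer of
the representative of $v$.  Then $\pi(v)$ is within $r-1$ of the layer of
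$v$.  It changes only across edges of $D$, and then by less than $2r$.

Partition $\mathbb Z$ into randomly shifted blocks of length $L$, and
delete from $G$ the edges whose ends have $\pi$-values in different blocks.
For some shift, at most $2rf(r)/L\le2\mathcal F/(LH_L)$ edges are deleted.
Each remaining component lies in $3L$ consecutive layers, so the remaining
graph has treewidth $O(L)$.

In a rooted tree decomposition, repeatedly select a lowest node whose
subtree contains more than $s$ undiscarded vertices.  Delete the edges
incident with its bag, and discard the vertices of the subtree.  At most
$n/s$ rounds occur, and afterwards all components have size at most $s$.
Since degrees are bounded and $\mathcal F\ge f(1)\ge n-1$,
\begin{equation*}
\frac{c(s)}{\mathcal F}=O\Bigl(\frac{1}{LH_L}+\frac Ls\Bigr).
\end{equation*}
For $L=\lceil\sqrt{s/\log(2s)}\,\rceil$ this is $O(1/\sqrt{s\log(2s)})$.
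Sum over $s<n$ and apply Theorem~\ref{thm:flat}.

For tightness, join each vertex of a $p\times p$ grid to the root of its
own copy of a complete binary tree with $\Theta(\log p)$ vertices, so that
$n=\Theta(p^2\log p)$.  Regard the grid vertex as the top of this pendant
tree.  For $r\ge8$, put $a:=\lfloor r/8\rfloor$, cut the grid into blocks of
side at most $a$, and delete the tree edges whose upper end has height above
$a$.  The components have diameter at most $4a<r$, so
$f(r)=O(p^2/r+n2^{-r/8})$.  The graph has diameter $O(p)$, and hence
$\mathcal F=O(n)$.

Deleting fewer than $p/10$ edges leaves a full row, more than $9p/10$ full
columns, and all but $p/10$ pendant trees intact.  Some component then has
more than $n/2$ vertices.  Thus $\mathcal C=\Omega(pn)$, and the gap is
$\Omega(p)=\Omega(\sqrt{n/\log n})$.
\end{IEEEproof}

Finally, expansion shows that the dependence on the excluded minor is
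necessary.

\begin{proposition}[The factor $\log t$ is optimal]
\label{prop:expander}
For every large $t$ there is a graph $G$ of maximum degree $3$ with no
$K_t$ minor whose unit-weight gap is $\Omega(\Psi(G)\log t)$.
\end{proposition}

\begin{IEEEproof}
Let $p\in\{t-2,t-1\}$ be even.  Take a cubic graph on $p$ vertices in which
every set $S$ with $|S|\le p/2$ has at least $\eta|S|$ outgoing edges, where
$\eta>0$ is absolute~\cite{HLW2006}.  Replace each edge by a path with $p$
edges to obtain $G$, with $n=\Theta(p^2)$.  Each branch set of a $K_t$ minor
would need one of the $p<t$ vertices of degree $3$, so there is no such
minor.

A ball of radius $1\le r\le\frac12p\log_2p$ has $O(r\sqrt p)$ vertices.
Lemma~\ref{lem:growth} with $b=O(\sqrt p)$ and $2^k=\Theta(p\log p)$ gives
$\Psi(G)=O(p/\log^2p)$.

After fewer than $\eta p/2$ deletions, some component contains more than
$p/2$ vertices of degree $3$, and therefore more than $p^2/2$ vertices.
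Hence $\OPTcard\ge\mathcal C=\Omega(p^3)$.  Every $n$-point metric is
dominated by a random ultrametric of expected stretch
$O(\log n)$~\cite{FRT2004}, so $\OPTfree=O(p^2\log p)$.  The gap is thus
$\Omega(p/\log p)$.
\end{IEEEproof}

\section{Discussion and Limitations}
\label{sec:discussion}

The fragmentation bound \eqref{eq:sun} compares a hierarchy with $W$, and
the density bound reuses the free-optimal hierarchy unchanged.
Theorem~\ref{thm:main} gains by doing neither on its last scales.  It treats
the free optimum as a system of edge lengths and builds a new hierarchy
from them.  Theorem~\ref{thm:lower} shows that, under a fixed excluded
minor, no bound depending on the support alone can improve on the result by
more than a constant.

The parameter $\Psi$ describes the worst weighting, and a particular
weighting can have a much smaller gap.  Theorem~\ref{thm:flat} covers that
case, but its terms are themselves optimal partition values.  We give no
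efficient procedure for evaluating them or $\Psi$.  The constant $A$ is
large and has not been optimized.  On unrestricted graphs, $\Psi$
determines $\gap^*$ only within $O(\log n)$.  By
Proposition~\ref{prop:expander}, a constant-factor description there would
need a different parameter.

\section{Conclusion}
\label{sec:conclusion}

Any tail of the hereditary fragmentation profile can be exchanged for
truncated neighborhood growth, at a factor $O(\log t)$ on graphs with no
$K_t$ minor, and this factor is optimal.  Neighborhood growth also forces a
gap on every connected graph.  It therefore gives the order of the
worst-case price of the cardinality constraint for each graph in a proper
minor-closed class.  Together with the flat form of the two optima, this
yields sharp orders for grids, for uniform profiles, and for weighted and
unweighted planar graphs of bounded degree.

\end{document}
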